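# Short proofs of the links between limit sets and representations of multivariate extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nolde and Wadsworth showed that several descriptions of extremal dependence, in exponential margins, can be read from the gauge function $g$ of the limit set of scaled sample clouds. We give short, self-contained proofs of these links. For conditional extremes, under their density assumptions, one inequality shows that the slope $\alpha$ solves $g(1,\alpha)=1$. A ratio of two density values then gives the index of the scale function, under a second-order condition that is weaker than theirs when their remainder is read as independent of the path. A known large deviation bound gives $\lambda(\boldsymbol\omega)$ and $\eta_D$. It also gives $\tau_C(\delta)$ for $\delta>0$ outside a countable set, which is empty when $g$ is continuous. Counterexamples show that the restrictions on the remainder and on $\delta$ cannot be dropped, and that the original claim that $\alpha$ is the largest root of $g(1,\cdot)=1$ is false. We prove that claim under the second-order condition when the roots form an interval.

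## 1 Introduction

When the components of a random vector are not all large together, their extremal dependence can be described in several ways. These include the residual tail dependence coefficient $\eta_D$ (Ledford and Tawn, 1996), the function $\lambda(\boldsymbol\omega)$ (Wadsworth and Tawn, 2013), the coefficients $\tau_C(\delta)$ (Simpson et al., 2020) and the conditional extreme value model (Heffernan and Tawn, 2004). Building on Nolde (2014), Nolde and Wadsworth (2022), henceforth NW, related all four to the limit set of scaled samples (Davis et al., 1988; Kinoshita and Resnick, 1991). Their main results are Proposition 5, on conditional extremes, and Propositions 7–12, on the other coefficients. We follow the numbering of the arXiv version.

For conditional extremes, NW derive an implicit equation for the scale function, look for a regularly varying solution, and use the convergence to types theorem for uniqueness. We instead divide the density at one point by the density at another. The unknown scale and the common remainder cancel, and there is no equation to solve. The underlying picture is that of Laplace's method, which Barbe and Seifert (2013), among others, use to construct conditional limits for polar models.

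For the other coefficients, NW combine a probability estimate for each region with a geometric argument about where the scaled region first touches the limit set. We use one large deviation bound and the homogeneity of the gauge function. The bound is not new. It is due to Pritchard (1996), as described by Honnappa (2026), and de Valk (2016) connected tail large deviation principles with residual tail dependence. We include a proof of a few lines.

Some of NW's assertions cannot be proved as printed, and we say at the outset which they are.

- Proposition 5(iii), that the conditional slope is the largest root of $g(1,\cdot)=1$, is false. We prove it when a second-order condition holds and the roots form an interval.
- Proposition 5(ii) has a remainder written $v(t)$. We prove the result when $v$ depends on $t$ alone, and under a weaker condition. It is false if $v$ may depend freely on the path.
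- If $g$ is discontinuous, the formula for $\tau_C(\delta)$ can fail at countably many $\delta$, and one of the formulas for $\lambda(\boldsymbol\omega)$ needs a change of convention when some $\omega_j=0$.

Section 2 gives definitions and the large deviation bound. Section 3 proves the links, without using any result of NW. Section 4 contains examples and counterexamples, and Section 5 concludes.

## 2 Background and definitions

Throughout, $\boldsymbol X=(X_1,\dots,X_d)$ has standard exponential margins, $D=\{1,\dots,d\}$ and $\mathbb R_+=[0,\infty)$. Inequalities between vectors are componentwise.

### 2.1 Regular variation

We write $\mathrm{RV}^0_\rho$ and $\mathrm{RV}^\infty_\rho$ for the positive measurable functions that vary regularly with index $\rho$ at zero and at infinity. The index $\rho=\infty$ denotes rapid variation. We use two standard facts about $r\in\mathrm{RV}^0_\rho$ with $0<\rho\le\infty$ (Bingham et al., 1987, Theorems 1.5.2, 1.5.12 and 2.4.1).

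- *Uniform convergence.* As $u\downarrow0$, $r(su)/r(u)\to s^\rho$ uniformly for $s$ in compact subsets of $(1,\infty)$, and of $(0,\infty)$ if $\rho<\infty$.
- *Inversion.* If $\rho<\infty$, there is $r^{\leftarrow}\in\mathrm{RV}^0_{1/\rho}$ with $r^{\leftarrow}(r(u))\sim u$ as $u\downarrow0$.

### 2.2 Different scaling orders

Let $\boldsymbol\omega$ lie in the unit simplex, and let $C$ be a non-empty proper subset of $D$. The regular variation assumptions that define the coefficients give, on taking logarithms,

$$\lambda(\boldsymbol\omega)=\lim_{t\to\infty}-t^{-1}\log\mathbb P(\boldsymbol X>t\boldsymbol\omega),\tag{1}$$

$$1/\tau_C(\delta)=\lim_{t\to\infty}-t^{-1}\log\mathbb P\Big(\min_{i\in C}X_i>t,\ \max_{j\notin C}X_j\le\delta t\Big),\tag{2}$$

$$1/\tilde\tau_C(\delta)=\lim_{t\to\infty}-t^{-1}\log\mathbb P\Big(\min_{i\in C}X_i>t,\ \max_{j\notin C}X_j<\delta\min_{i\in C}X_i\Big).\tag{3}$$

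The coefficient $\tilde\tau_C$ is the version used for estimation. Also $1/\eta_D=1/\tau_D=d\lambda(1/d,\dots,1/d)$. We take (1)–(3) as definitions and prove that the limits exist, so regular variation need not be assumed.

We take $\delta\in(0,1]$. At $\delta=0$ the event in (2) is null, so the regular variation assumption that NW apply to it cannot hold.

### 2.3 Conditional extremes

Let $d=2$. We condition on $X_1$; the other case is symmetric. Suppose that $\boldsymbol X$ has a density $f$, in a version whose marginal integrals are exactly exponential. Let $a=a(t)$ and $b=b(t)>0$ be measurable functions with $a(t)/t\to\alpha\in\mathbb R$. The first assumption of NW is that the conditional density of $(X_2-a)/b$ given $X_1=t$ converges:

$$k_t(z):=b\,e^tf(t,a+zb)\to k(z),\qquad t\to\infty,\tag{4}$$

where $k$ is a probability density that is positive on $(0,\infty)$.

Their second assumption is that $-\log f(t\boldsymbol x_t)/t\to g(\boldsymbol x)$ whenever $\boldsymbol x_t\to\boldsymbol x$ in $\mathbb R_+^2$, with $g$ continuous. Then $g$ is 1-homogeneous, and compactness of the set of directions gives

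$$-\log f(\boldsymbol x)=g(\boldsymbol x)+o(\|\boldsymbol x\|),\qquad\|\boldsymbol x\|\to\infty.\tag{5}$$

If $g(1,y)<1$ for some $y$, then for some $\epsilon>0$ and all large $t$ we have $f(t,\cdot)\ge e^{-(1-\epsilon)t}$ on an interval of length $\epsilon t$. This contradicts $\int f(t,y)\,dy=e^{-t}$. The same applies to the other margin, so $g(x,y)\ge\max(x,y)$.

### 2.4 Limit sets

Let $\boldsymbol X^1,\boldsymbol X^2,\dots$ be independent copies of $\boldsymbol X$. The sample cloud $N_n=\{\boldsymbol X^i/\log n:i\le n\}$ *converges onto* a non-empty compact set $G$ if its Hausdorff distance from $G$ tends to zero in probability. The gauge function of $G$ is

$$g(\boldsymbol x)=\inf\{s>0:\boldsymbol x\in sG\}\in[0,\infty].$$

It is 1-homogeneous. Under (5) it is the function $g$ appearing there (NW, Proposition 2), though we do not need this. Interiors below are relative to $\mathbb R_+^d$.

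**Lemma 1** (Pritchard, 1996). *If $N_n$ converges onto $G$, then $\{g\le s\}=sG$ for all $s>0$. Moreover, for every Borel set $A\subset\mathbb R^d_+$, all limit points of $-t^{-1}\log\mathbb P(\boldsymbol X\in tA)$ as $t\to\infty$ lie between $\inf_{\bar A}g$ and $\inf_{A^\circ}g$.*

*Proof.* Fix $s>0$ and put $n=\lfloor e^{st}\rfloor$. The set $\{\boldsymbol X^i/t:i\le n\}=(t^{-1}\log n)N_n$ converges onto $sG$. These sets increase with $s$, hence so do their limits. As $G$ is closed, $\{g\le s\}=sG$.

The same set misses $A$ with probability $(1-p)^n$, where $p=\mathbb P(\boldsymbol X\in tA)$. If $s<\inf_{\bar A}g$, then $sG$ is at positive distance from $A$, so $(1-p)^n\to1$ and eventually $np\le1$. If $s>\inf_{A^\circ}g$, then $sG$ meets $A^\circ$, so $(1-p)^n\to0$ and eventually $np\ge1/2$. Since $t^{-1}\log n\to s$, the result follows. ∎

## 3 Reading the representations from the gauge function

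### 3.1 Conditional extremes

Write $B(t)=a(t)-\alpha t$ and $r(u)=g(1,\alpha+u)-1\ge0$. Our second-order condition is as follows.

**Condition S.** We have $\liminf_{t\to\infty}B/b>-\infty$. Further, there are constants $\kappa\ge0$, $c_0\ge1$ and a function $W>0$ such that, for each $M>0$ and all sufficiently large $t$,

$$c_0^{-1}\le\frac{f(t,(\alpha+u)t)}{W(t)\,u^\kappa\,e^{-tg(1,\alpha+u)}}\le c_0,\qquad0<u\le M(|B|+b)/t.\tag{6}$$

**Proposition 1.** *Assume (4) and (5).*

1. *We have $g(1,\alpha)=1$ and $b(t)=o(t)$. Given $X_1=t$, the ratio $X_2/t$ tends to $\alpha$ in probability.*
2. *If Condition S holds and $r\in\mathrm{RV}^0_{1/(1-\beta)}$ with $\beta\le1$, then $b\in\mathrm{RV}^\infty_\beta$. More precisely, $\beta=1$ cannot occur, and $t\,r(b(t)/t)$ has a finite positive limit.*
3. *If Condition S holds, then $r$ does not vanish identically on any interval $[0,\epsilon]$. Hence $\alpha$ is the largest root of $g(1,\cdot)=1$ whenever the roots form an interval, as they do for convex $g$.*

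**Remark 1.** Parts 1 and 2 contain NW's Proposition 5(i) and (ii). NW assume that $B/b$ is either slowly varying, hence positive, or $o(1)$. Both cases give $\liminf B/b\ge0$. They also assume that

$$-\log f(t\boldsymbol x_t)/t=g(\boldsymbol x_t)+v(t)$$

along convergent paths $\boldsymbol x_t$. By part 1, any choice of $u_t$ from the range in (6) gives a path $(1,\alpha+u_t)\to(1,\alpha)$. So (6) holds with $\kappa=0$, $c_0=1$ and $W=e^{-tv(t)}$. Their growth assumption on $v$ is not needed.

The intuition is that, to the right of $\alpha t$, the conditional density behaves like a multiple of $e^{-tr(u)}$. If the scale $b$ were too small, this factor would be flat and the limit would not be integrable. If $b$ were too large, the limit would vanish. The right scale therefore makes $t\,r(b/t)$ of order one.

*Proof of part 1.* Fix $z>0$ and put $y=a+zb$. By (4), for large $t$ we have $y\ge0$ and $-\log f(t,y)=t+\log b+O(1)$. Hence (5) gives

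$$y\le g(t,y)\le t+\log b+o(t+y).\tag{7}$$

Since $y=zb+O(t)$, this forces $b=O(t)$. The right side of (7) is then at most $t+o(t)$, so $\alpha+z\limsup b/t\le1$. As $z$ is arbitrary, $b=o(t)$.

Thus $y/t\to\alpha$, and (7) gives $g(1,\alpha)\le1$. The reverse inequality holds because $g\ge\max$. Finally, $k_t\to k$ in $L^1$ by Scheffé's lemma, so $(X_2-a)/b$ is conditionally tight and $X_2/t\to\alpha$. ∎

*Proof of parts 2 and 3.* Replacing $a$ by $a+z_0b$, for a large constant $z_0$, shifts $k$ and affects neither $\alpha$ nor Condition S. So we may assume that $L:=B/b\ge1$ for large $t$, and that $k>0$ on $[0,\infty)$. Put $u_z=(L+z)b/t$, so that $a+zb=(\alpha+u_z)t$ and $u_z\to0$.

Divide (6) at $u$ by (6) at $u_0$. The function $W$ cancels, and $b\,e^tf(t,a)\to k(0)>0$, so

$$b\,e^tf(t,(\alpha+u)t)\asymp(u/u_0)^\kappa\exp[-t\{r(u)-r(u_0)\}],\qquad0<u\le Mu_0.\tag{8}$$

This holds for large $t$, with implied constants that do not depend on $M$. Taking $u=u_z$ gives

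$$\log k_t(z)=\kappa\log(1+z/L)-t\{r(u_z)-r(u_0)\}+O(1),\tag{9}$$

where the bound on the last term is the same for all $z>0$. Since $k$ is integrable, $\log k$ is not bounded below on $(0,\infty)$. Therefore

$$\text{there is no sequence }t\to\infty\text{ along which }t\,r(u_z)\to0\text{ for every }z>0.\tag{10}$$

This proves part 3.

Now let $r\in\mathrm{RV}^0_\rho$ with $\rho=1/(1-\beta)$. For large $t$, uniform convergence gives $r(u)\le r(u_0)$ on $[u_0/4,u_0/2]$. By (8), the conditional density $e^tf(t,\cdot)$ is then at least a constant multiple of $1/b$ on an interval of length $tu_0/4=Lb/4$. Its integral is one, so $L$ is bounded.

If $\rho=\infty$, then $r(u_z)=o(r(u_{z'}))$ whenever $0\le z<z'$. So (9) shows that $t\,r(u_{z+1})$ is bounded, whence $t\,r(u_z)\to0$ for every $z>0$. This contradicts (10), so $\rho<\infty$.

Take any sequence $t\to\infty$ along which $L\to\ell\in[1,\infty)$ and $t\,r(b/t)\to c\in[0,\infty]$. Then $r(u_z)/r(b/t)\to(\ell+z)^\rho$, and (9) becomes

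$$\log k(z)=\kappa\log(1+z/\ell)-c\{(\ell+z)^\rho-\ell^\rho\}+O(1),\qquad z>0.$$

Here $c<\infty$ because $k(1)>0$, and $c>0$ by (10). Letting $z\to\infty$ shows that $c=-\lim z^{-\rho}\log k(z)$, which does not depend on the sequence. Hence $t\,r(b/t)\to c$ as $t\to\infty$, and inversion gives

$$b(t)\sim t\,r^{\leftarrow}(c/t)\in\mathrm{RV}^\infty_{1-1/\rho}=\mathrm{RV}^\infty_\beta.\qquad∎$$

### 3.2 The function $\lambda(\boldsymbol\omega)$

**Proposition 2.** *If $N_n$ converges onto $G$, then for every $\boldsymbol\omega$ the limit (1) exists in $[0,\infty]$, and*

$$\lambda(\boldsymbol\omega)=\min_{\boldsymbol x\ge\boldsymbol\omega}g(\boldsymbol x).$$

*In particular, $1/\eta_D=\min_{\boldsymbol x\ge\boldsymbol1}g(\boldsymbol x)$.*

*Proof.* Let $A=\{\boldsymbol x\in\mathbb R^d_+:x_j>\omega_j\text{ whenever }\omega_j>0\}$. Then $\mathbb P(\boldsymbol X>t\boldsymbol\omega)=\mathbb P(\boldsymbol X\in tA)$. The set $A$ is open, its closure is $\{\boldsymbol x\ge\boldsymbol\omega\}$, and $(1+\epsilon)\bar A\subset A$ for every $\epsilon>0$. By homogeneity, the two bounds in Lemma 1 coincide. The minimum is attained because the sets $\{g\le s\}$ are compact. ∎

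### 3.3 The coefficients $\tau_C(\delta)$

Define

$$m(\delta)=\min\Big\{g(\boldsymbol x):\min_{i\in C}x_i=1,\ \max_{j\notin C}x_j\le\delta\Big\}.$$

This function is non-increasing, so it is left-continuous at all but countably many $\delta\in(0,1]$. If $g$ is continuous, there are no exceptions, as one sees by shrinking the coordinates outside $C$ slightly.

**Proposition 3.** *Suppose that $N_n$ converges onto $G$, and let $\delta\in(0,1]$. All limit points in (2) and (3) lie in $[m(\delta),m(\delta-)]$. In particular, if $m$ is left-continuous at $\delta$, then*

$$\tau_C(\delta)=\tilde\tau_C(\delta)=1/m(\delta).$$

*Proof.* Each event has the form $\{\boldsymbol X\in tA\}$, with

$$\Big\{\min_{i\in C}x_i>1,\ \max_{j\notin C}x_j<\delta\Big\}\subset A\subset\Big\{\min_{i\in C}x_i\ge1,\ \max_{j\notin C}x_j\le\delta\min_{i\in C}x_i\Big\}.$$

The right-hand set is closed. Dividing any of its points by $\min_{i\in C}x_i\ge1$ gives a point admissible for $m(\delta)$, so $\inf_{\bar A}g\ge m(\delta)$.

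The left-hand set is open. It contains $(1+\epsilon)\boldsymbol x$ for all small $\epsilon>0$ whenever $\boldsymbol x$ is admissible for $m(\delta')$ with $\delta'<\delta$. So $\inf_{A^\circ}g\le m(\delta-)$, and Lemma 1 applies. ∎

**Remark 2.** NW's Propositions 7–12 state these formulas in two forms. The first minimizes $g$ over the boundary faces of a region. This gives the same minimum, since each point of the region can be scaled down onto those faces. The second uses the scale at which a region $R$ leaves $G$. Since $G=\{g\le1\}$,

$$\inf\{s>0:sR\cap G=\emptyset\}=1/\inf\nolimits_Rg.$$

Taking $R=\prod_j(\omega_j/\max\boldsymbol\omega,\infty)$ gives $\max(\boldsymbol\omega)/\lambda(\boldsymbol\omega)$. Taking $R=(1,\infty)^C\times[0,\delta]^{D\setminus C}$ gives $\tau_C(\delta)$ at the left-continuity points of $m$.

If $\omega_j=0$ and $g$ is discontinuous, the $j$th factor of the first region must be read as $[0,\infty)$. Otherwise the Gaussian copula with correlation $\theta<0$ (NW, Section 4.1.2) would give $\lambda(1,0)=1/(1-\theta^2)$, whereas $\lambda(1,0)=1$.

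## 4 Examples

### 4.1 The scope of Condition S

Condition S allows some remainders that depend on the path.

- For the inverted logistic copula with parameter $\theta\in(0,1)$, $a=0$ and $b=t^{1-\theta}$. The density satisfies $f(t,ut)\sim u^{1/\theta-1}e^{-tg(1,u)}$ as $t\to\infty$ and $u\to0$. So (6) holds with $\kappa=1/\theta-1$.
- For the Gaussian copula with correlation $\theta\in(0,1)$, $a=\theta^2t$ and $b=t^{1/2}$. The expansion $\Phi^{-1}(1-e^{-x})^2=2x-\log(4\pi x)+o(1)$ gives $-\log f(t,yt)=tg(1,y)+\gamma(y)\log t+O(1)$, locally uniformly in $y>0$, with $\gamma$ smooth. Since $u=O(t^{-1/2})$ in (6), the condition holds with $\kappa=0$.

Both densities vanish on the axes, so they satisfy only the upper bound on $f$ in (5). Together with $g\ge\max$, that bound is all of (5) that the proof of Proposition 1 uses.

NW illustrate $\beta=1$ with the inverted Hüsler–Reiss copula. By part 2 of Proposition 1, this example satisfies neither Condition S nor their hypothesis with a common remainder. Its scale function is known explicitly (Papastathopoulos and Tawn, 2016).

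### 4.2 Contact points with negligible mass

Let $g_0$ be symmetric, continuous and 1-homogeneous, with $g_0\ge\max$. Put

$$\varphi(x,y)=\frac{e^{-g_0(x,y)}}{2(1+x+y)^2},\qquad q(x)=e^{-x}-\int_0^\infty\varphi(x,y)\,dy,\qquad Q=\int_0^\infty q(x)\,dx.$$

The integral of $\varphi(x,\cdot)$ is at most $e^{-x}/\{2(1+x)\}$. Hence $e^{-x}/2\le q(x)\le e^{-x}$ and $q(x)\sim e^{-x}$. The symmetric density

$$f(x,y)=\varphi(x,y)+q(x)q(y)/Q$$

has exactly exponential margins, and satisfies (5) with $g=\min(g_0,x+y)$. Since $e^t\varphi(t,y)\to0$, convergence (4) holds with $a=b=1$ and $k(z)=q(1+z)/Q$ for $z\ge-1$. Thus $\alpha=0$, whatever the choice of $g_0$.

**The largest root.** For $g_0=\max(x,y)$, the roots of $g(1,\cdot)=1$ fill $[0,1]$. This refutes NW's Proposition 5(iii), and shows that Condition S cannot be dropped from part 3. For $g_0=2\max(x,y)-\min(x,y)$, the roots are $0$ and $1$. Here Condition S holds with $\kappa=0$, because $f(t,y)\asymp e^{-t-y}$ for bounded $y$. So the interval assumption cannot be dropped either.

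**Path-dependent remainders.** For $g_0=(x^2+y^2)^{1/2}$ we have $g=g_0$ and $r(u)\sim u^2/2$, so $\beta=1/2$. The ratio $B/b=1$ is slowly varying. Along each path $\boldsymbol x_t=(1,(a+zb)/t)$ with $z>0$, which are the paths used in NW's proof, the remainder satisfies $tv(t)\to-\log k(z)$. This limit is positive because $k(z)\le2e^{-1-z}<1$, so $v\in\mathrm{RV}^\infty_{-1}$. Nevertheless $b=1\notin\mathrm{RV}^\infty_{1/2}$.

### 4.3 An exceptional value of $\delta$

Let $U$ be standard exponential, put $U'=U/2+\sqrt U$, and let $V,V'$ be independent exponentials of rate 2. Give weight $1/8$ to each of the laws of $(U,U')$, $(U',U)$ and $(V,V')$. Since $U\ge U'-1/2$ and $dU/dU'\le2$, the density of $U'$ is at most $2e^{1/2}e^{-x}$. The two margins of the resulting measure are therefore equal, with density at most $7e^{-x}/8$. Place the remaining mass on the diagonal so that both margins are standard exponential.

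The limit set is the union of the triangle $\{x+y\le1/2\}$ and the segments from the origin to $(1,1/2)$, $(1/2,1)$ and $(1,1)$. So $m(1/2)=1$ for $C=\{1\}$. However, for any constants $c,c'$ and large $t$, only $(V,V')$ contributes to

$$\mathbb P(X_1>t+c,\ X_2\le t/2+c')\sim e^{-2(t+c)}/8.$$

The regular variation assumption of NW thus holds at $\delta=1/2$, with $\tau_1(1/2)=1/2\ne1/m(1/2)$.

## 5 Discussion

The coefficients $\lambda$, $\eta_D$ and $\tau_C$ are exponential decay rates, and apart from the exceptional values of $\delta$ the limit set determines them. The conditional normalization is more delicate, because it depends on subexponential factors that the limit set does not record. Section 4.2 exploits this. A related effect appears in Lee and Wadsworth (2025), where a contact point at $(1,1)$ can be outweighed by a flatter contact elsewhere.

The identification of $\alpha$ with the largest root has been used in later work, for example in equation (12) of Papastathopoulos and Wadsworth (2026), and there too it needs a further assumption. By part 1 of Proposition 1, it holds exactly when every neighbourhood of the largest root retains non-vanishing conditional probability for $X_2/t$. Part 3 gives a sufficient condition that can be checked from the density.

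## References

Barbe, Ph. and Seifert, M. I. (2013). A conditional limit theorem for a bivariate representation of a univariate random variable and conditional extreme values. arXiv:1311.0540.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Davis, R. A., Mulrow, E. and Resnick, S. I. (1988). Almost sure limit sets of random samples in $\mathbb R^d$. *Adv. Appl. Probab.* 20.

de Valk, C. (2016). Approximation and estimation of very small probabilities of multivariate extreme events. *Extremes* 19. arXiv:1503.00489.

Heffernan, J. E. and Tawn, J. A. (2004). A conditional approach for multivariate extreme values. *J. R. Stat. Soc. B* 66.

Honnappa, H. (2026). A large deviations principle for sample clouds. arXiv:2612.36001.

Kinoshita, K. and Resnick, S. I. (1991). Convergence of scaled random samples in $\mathbb R^d$. *Ann. Probab.* 19.

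Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. *Biometrika* 83.

Lee, J. and Wadsworth, J. L. (2025). Geometric criteria for identifying extremal dependence and flexible modeling via additive mixtures. arXiv:2512.24392.

Nolde, N. (2014). Geometric interpretation of the residual dependence coefficient. *J. Multivariate Anal.* 123.

Nolde, N. and Wadsworth, J. L. (2022). Linking representations for multivariate extremes via a limit set. *Adv. Appl. Probab.* 54. arXiv:2012.00990.

Papastathopoulos, I. and Tawn, J. A. (2016). Conditioned limit laws for inverted max-stable processes. *J. Multivariate Anal.* 150.

Papastathopoulos, I. and Wadsworth, J. L. (2026). Geometric extremal graphical models and coefficients of extremal dependence on block graphs. arXiv:2601.00239.

Pritchard, G. (1996). On the convergence of scaled random samples. *J. Theoret. Probab.* 9.

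Simpson, E. S., Wadsworth, J. L. and Tawn, J. A. (2020). Determining the dependence structure of multivariate extremes. *Biometrika* 107.

Wadsworth, J. L. and Tawn, J. A. (2013). A new representation for multivariate tail probabilities. *Bernoulli* 19.
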